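# Limits of Exact LMI Conditions for Data-driven Model Reference Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate model reference control asks for gains that keep every system consistent with noisy data close to a reference model. When closeness is measured in a weighted spectral norm, it is known that, under a Slater condition, a linear matrix inequality (LMI) describes the admissible gains and tolerances exactly. This paper shows that no other Schatten norm has this property. For an explicit data set with 60 states and every finite Schatten index, the admissible pairs form a convex set that is not the projection of any LMI. For each finite index, the smallest tolerance is also NP-hard to approximate within some constant factor. For the squared Frobenius norm, the existing trace minimization can lose a factor arbitrarily close to the state dimension, whereas a different semidefinite program loses at most $3/2$.

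**Index Terms.** Data-driven control, model reference control, data informativity, spectrahedral shadows.

## I. Introduction

Model reference control (MRC) prescribes the closed-loop behavior of a plant through a reference model. If the plant is unknown, the gains can be computed directly from data [2]. Wang, Baldi and van Waarde [1] placed this problem in the informativity framework [3]. They bound the matching error of all consistent systems by a matrix tolerance, and use the matrix S-lemma [4] to turn this requirement into an equivalent LMI. Their design then minimizes the trace of the tolerance. Adaptive versions were developed in [5], [6].

A matrix tolerance is a weighted bound on the largest singular value of the error. Its trace bounds a different quantity, the sum of the squared entries. One may therefore ask whether exact conditions exist for the Frobenius norm, or for another Schatten norm, and how much they would gain.

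The problem remains convex in every norm, and exact LMIs survive when a Frobenius bound is placed on the *noise* [7]. On the other hand, closely related quadratic problems over orthogonal matrices were recently proved NP-hard [8], [9]. Hardness of exact solution, however, excludes neither large exact LMIs nor approximation schemes. Convex semialgebraic sets with no LMI description were discovered by Scheiderer [10]. Further obstructions to LMI formulations in control are studied in [11].

This paper makes three contributions.

- We construct one data set, with energy-bounded noise, for which the admissible pairs of feedback gain and tolerance have an LMI description if and only if the Schatten index is infinite (Theorem 1). Any number of auxiliary variables is allowed, and no complexity assumption is used.
- For every finite index, we prove that the smallest tolerance is NP-hard to approximate within some constant factor, even with one input and well-conditioned data (Theorem 2).
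- For the squared Frobenius norm, we give an LMI that loses at most a factor $3/2$ (Theorem 3). The worst-case loss of the trace design in [1] equals the state dimension (Theorem 4).

Section II collects background. Section III formulates the problem and derives the expansion behind both lower bounds. Sections IV and V treat exact and approximate conditions. Section VI analyzes the trace design through an example, and Section VII concludes.

## II. Preliminaries

### A. Notations

For $1\le s\le\infty$, the Schatten norm $\|M\|_s$ is the $s$-norm of the singular values of $M$. We write $\|M\|=\|M\|_\infty$, $\|M\|_F=\|M\|_2$ and $\langle M,M'\rangle=\operatorname{tr}M^\top M'$. The symmetric and orthogonal $n\times n$ matrices are denoted by $\mathbb S^n$ and $O(n)$, and the unit coordinate vectors by $e_i$. We recall that
$$Y^\top Y\le V^\top V\iff Y=\Delta V\text{ for some }\|\Delta\|\le1.\tag{1}$$

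### B. Quadratic matrix inequalities

An unknown system $x(t+1)=A_\star x(t)+B_\star u(t)+w(t)$, with $n$ states and $m$ inputs, generates the data
$$X=[x(0)\ \cdots\ x(T)],\qquad U_-=[u(0)\ \cdots\ u(T-1)].$$
Deleting the last or the first column of $X$ gives $X_-$ or $X_+$. The matrix $W_-$ of noise samples satisfies $[I\ \ W_-]\Phi[I\ \ W_-]^\top\ge0$. Here $\Phi_{22}\le0$, $\ker\Phi_{22}\subseteq\ker\Phi_{12}$ and $\Phi_{11}\ge\Phi_{12}\Phi_{22}^\dagger\Phi_{21}$. The case $\Phi=\operatorname{diag}(\Phi_{11},-I)$ is the *energy bound* $W_-W_-^\top\le\Phi_{11}$.

Define
$$N=\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}\Phi\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}^\top,$$
partitioned with $N_{11}\in\mathbb S^n$. Put $G=-N_{22}$, $\Theta=N_{12}G^\dagger$ and $R_0=(N_{11}+N_{12}G^\dagger N_{21})^{1/2}$. By [1], [4], the systems consistent with the data form the set
$$\Sigma=\{(A,B)\mid([A\ \ B]-\Theta)G([A\ \ B]-\Theta)^\top\le R_0^2\}.$$

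Let $(A_{\rm m},B_{\rm m})$ be a reference model with $A_{\rm m}$ Schur, and let $u=Kx+Lr$. Given a diagonal weight $\Gamma^A>0$, approximate matching in [1] requires
$$(A+BK-A_{\rm m})\Gamma^A(A+BK-A_{\rm m})^\top\le D^A\quad\forall(A,B)\in\Sigma,\tag{2}$$
and a similar inequality for $BL-B_{\rm m}$ with weight $\Gamma^B$.

**Lemma 1** ([1, Thm. 2 and its proof]). If $N\not\le0$, then (2) holds if and only if, for some $\alpha\ge0$,
$$\begin{bmatrix}D^A&0&0&-A_{\rm m}\\0&0&0&I\\0&0&0&K\\-A_{\rm m}^\top&I&K^\top&(\Gamma^A)^{-1}\end{bmatrix}-\alpha\begin{bmatrix}N&0\\0&0\end{bmatrix}\ge0.\tag{3}$$

### C. Spectrahedral shadows

A *shadow of size $k$* is a set $\{x\mid\exists y:M(x,y)\ge0\}$, where $M$ is an affine map into $\mathbb S^k$. Affine images, finite intersections and dual cones of shadows are shadows, and affine preimages have the same size. We use the following result.

**Lemma 2** ([10, Cor. 4.25]). The cone of nonnegative quartic forms in four variables is not a shadow.

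We also need to pass to limits. The next lemma combines the factorization theorem of [12] with rescaling and compactness ideas from [13], [14].

**Lemma 3.** Let $\mathcal K$ be a nonempty compact convex set and $h(q)=\max_{z\in\mathcal K}\langle z,q\rangle$. Let $\mathcal C_1,\mathcal C_2,\dots$ be shadows of bounded size. Suppose that $h_j(q)=\min\{d\mid(q,d)\in\mathcal C_j\}$ exists on the Euclidean ball $|q|\le1$ and converges uniformly to $h$ there. Then $\mathcal K$ is a shadow.

*Proof.* Add the constraint $|q|\le1$ to each $\mathcal C_j$, which keeps the sizes bounded. Let $\epsilon_j=\sup_{|q|\le 1}|h_j-h|$. For $z\in\mathcal K$, the function $d-\langle z,q\rangle+\epsilon_j$ is nonnegative on $\mathcal C_j$.

Restrict the defining LMI to the affine hull of its feasible set, and compress it to its image at a relative interior point. It becomes strictly feasible, so semidefinite duality gives
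$$h_j(q)-\langle z,q\rangle+\epsilon_j=\langle F_j(q),H_j(z)\rangle,$$
with positive semidefinite factors of a size $k$ independent of $j$. For large $j$, the left side is bounded by a constant $c$.

Fix such a $j$ and finitely many vectors $q$. Compress all factors to the sum of the images of these $F_j(q)$, and let $\bar F$ maximize the determinant over their convex hull. Apply a congruence to the $F_j$, and the dual congruence to the $H_j$, so that $\bar F=I$. Optimality of $\bar F$ gives $\operatorname{tr}F_j(q)\le k$ for the chosen $q$. Moreover, $\operatorname{tr}H_j(z)=\langle\bar F,H_j(z)\rangle\le c$. Padding with zeros restores the size $k$.

By Tychonoff's theorem, the pairs of maps $F,H\ge0$ with these trace bounds form a compact space. We have shown that any finitely many of the closed conditions
$$|\langle F(q),H(z)\rangle-h(q)+\langle z,q\rangle|\le1/i,\qquad |q|\le1,\ z\in\mathcal K,\ i\in\mathbb N,$$
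can be met. Hence one pair $(F,H)$ meets all of them.

It follows that $z\in\mathcal K$ if and only if some $H\ge0$ satisfies $h(q)-\langle z,q\rangle=\langle F(q),H\rangle$ for all $|q|\le1$. These equations define an affine subspace of pairs $(z,H)$, so $\mathcal K$ is a shadow. ∎

## III. Approximate MRC in Schatten Norms

Define the worst-case matching error and its infimum by
$$J_s(K)=\sup_{(A,B)\in\Sigma}\|(A+BK-A_{\rm m})(\Gamma^A)^{1/2}\|_s,\qquad J_s^*=\inf_KJ_s(K).$$

**Definition 1** (Informativity in the Schatten $s$-norm). The data are informative for approximate MRC with tolerances $d^A,d^B$ if there exist $K,L$ such that $J_s(K)\le d^A$ and $\|(BL-B_{\rm m})(\Gamma^B)^{1/2}\|_s\le d^B$ for all $(A,B)\in\Sigma$.

The conditions on $K$ and $L$ are independent, and we focus on $K$. The admissible pairs form the convex set
$$\mathcal E_s=\{(K,d)\mid J_s(K)\le d\}.$$

Our lower bounds come from an optimization problem that appears in the second-order behavior of $J_s$. For integers $g,\ell\ge1$, put
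$$R=\operatorname{diag}(I_\ell,2I_\ell,\dots,2gI_\ell).\tag{4}$$
For $g\times g$ block matrices $P,Q$ with blocks of size $\ell\times\ell$, define
$$\nu(P,Q)=\max_{X_a,Y_b\in O(\ell)}\ \sum_{a,b=1}^g\langle X_a^\top P_{ab}Y_b,Q_{ab}\rangle.\tag{5}$$

**Lemma 4.** Fix $1\le s<\infty$ and $g$. There are constants $c_{ab},\alpha_{ab},\alpha'_{ab}$, independent of $\ell$, such that
$$E(P,Q)=\begin{bmatrix}0&P\\ [c_{ab}Q_{ab}]^\top&0\end{bmatrix},\qquad \kappa(P,Q)=\sum_{a,b}\big(\alpha_{ab}\|P_{ab}\|_F^2+\alpha'_{ab}\|Q_{ab}\|_F^2\big)$$
have the following property. If $\|P\|,\|Q\|\le\beta$, $\|S-R\|\le\beta\varepsilon^2$ and $0<\varepsilon\le\varepsilon_0$, then
$$\begin{aligned}\max_{\|\Delta\|\le1}\|\varepsilon E(P,Q)+R\Delta S\|_s^s={}&\operatorname{tr}R^{2s}+s\operatorname{tr}\big(R^{2s-1}(S-R)\big)\\&+\varepsilon^2\big(\kappa(P,Q)+\nu(P,Q)\big)+O(\varepsilon^3\ell).\end{aligned}\tag{6}$$
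The number $\varepsilon_0>0$ and the implied constant depend only on $s,g,\beta$.

*Proof.* All implied constants are independent of $\ell$, and matrix estimates are in spectral norm unless stated otherwise. Write $E=E(P,Q)$ and $f(M)=\|M\|_s^s$. Let $\mathcal D$ be the group of block-diagonal orthogonal matrices conforming to (4).

Consider symmetric matrices with spectrum in a fixed compact interval of $(0,\infty)$. By Cauchy's formula and the resolvent identity, each real power is Lipschitz on this set, in every Schatten norm and uniformly in the dimension. Consequently, on matrices with singular values in $[\frac12,4g^2+1]$, the gradient
$$\nabla f(M)=sM(M^\top M)^{s/2-1}$$
is $O(1)$, and is $O(1)$-Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_1$.

Suppose $M,M'$ have singular values in $[1,4g^2]$, and that $\|M'-M\|_1=O(1)$, $\|Y\|=O(\varepsilon)$ and $\|Y'-Y\|_1=O(\varepsilon)$. Then
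$$f(M'+Y')-f(M+Y)=f(M')-f(M)+O(\varepsilon).\tag{7}$$
Indeed, replacing $Y'$ by $Y$ costs $O(\varepsilon)$. The remaining discrepancy is $\int_0^1\langle\nabla f(M'+tY)-\nabla f(M+tY),Y\rangle\,dt=O(\varepsilon)$.

*(Location of a maximizer):* By convexity, the maximum is attained at an orthogonal $\Delta$. Stationarity on the orthogonal group means that $\Delta^\top R\,\nabla f(\varepsilon E+R\Delta S)S^\top$ is symmetric. This matrix is within $O(\varepsilon)$ of
$$\Delta^\top R\,\nabla f(R\Delta R)R=sR^{-1}WR,$$
where $Z=\Delta^\top R^2\Delta$ and $W=(RZR)^{s/2}$. Hence $WR^2-R^2W=O(\varepsilon)$.

The $(a,b)$ block of this commutator is $(b^2-a^2)W_{ab}$, and there are $O(1)$ blocks. Thus $W$ is within $O(\varepsilon)$ of its block-diagonal part. Taking the power $2/s$ shows that $Z$ is within $O(\varepsilon)$ of a symmetric matrix commuting with $R$. Choose a common orthonormal eigenbasis $v_i$ of these two commuting matrices, with $Rv_i=r_iv_i$. Since $Z$ has the spectrum of $R^2$, Weyl's inequality gives a rearrangement $(t_i)$ of $(r_i)$ such that
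$$Z=Z_0+O(\varepsilon),\qquad Z_0=\sum_it_i^2v_iv_i^\top.$$

Suppose $Z_0\ne R^2$. Then $r_i>r_j$ and $t_i<t_j$ for some $i,j$. Let $\Pi$ be the reflection exchanging $v_i$ and $v_j$, so that $\|\Pi-I\|_1=2$. The objective values at $\Delta$ and $\Delta\Pi$ are
$$f(\varepsilon\Delta^\top E+Z^{1/2}S)\quad\text{and}\quad f(\varepsilon\Delta^\top E+Z^{1/2}\Pi S).$$
Apply (7) with $M=Z_0^{1/2}R$ and $M'=Z_0^{1/2}\Pi R$. The second value exceeds the first by
$$(r_i^s-r_j^s)(t_j^s-t_i^s)+O(\varepsilon)\ge1-O(\varepsilon).$$
For small $\varepsilon$, this contradicts maximality.

Therefore $Z_0=R^2$, and $R^2\Delta-\Delta R^2=O(\varepsilon)$. So $\Delta$ is within $O(\varepsilon)$ of its block-diagonal part, and hence of the polar factor $D\in\mathcal D$ of that part. We obtain
$$\Delta=e^{\varepsilon\Omega}D,\qquad D\in\mathcal D,\quad\Omega^\top=-\Omega,\quad\|\Omega\|=O(1).\tag{8}$$

*(Second-order expansion):* Take any $\Delta$ of the form (8) and put $H=ED^\top$. Then
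$$(\varepsilon E+R\Delta S)D^\top=\varepsilon H+Re^{\varepsilon\Omega}R+Re^{\varepsilon\Omega}D(S-R)D^\top.$$
Since $\nabla f(R^2)=sR^{2s-2}$ commutes with $D$, the last term changes $f$ by $s\operatorname{tr}(R^{2s-1}(S-R))+O(\varepsilon^3\ell)$.

The function $t\mapsto f(tH+Re^{t\Omega}R)$ extends holomorphically to a disc of radius independent of $\ell$, on which it is $O(\ell)$. Its derivative at zero vanishes, because $H$ and $\Omega$ have zero diagonals. Cauchy's estimate gives
$$f(\varepsilon H+Re^{\varepsilon\Omega}R)=\operatorname{tr}R^{2s}+\varepsilon^2\mathcal Q(H,\Omega)+O(\varepsilon^3\ell)$$
for a quadratic form $\mathcal Q$. This form is invariant under conjugation by diagonal sign matrices. It is therefore a sum, over $i<j$, of forms $\mathcal Q_{ij}$ in $(x,y,\theta)=(H_{ij},H_{ji},\Omega_{ij})$.

If $i,j$ lie in the same block, then $x=y=0$ and $\mathcal Q_{ij}=0$. Otherwise, let $r=R_{ii}<r'=R_{jj}$ and set
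$$w_\pm=r'^2\pm r^2,\qquad\varphi_\pm=\tfrac s2\big(r'^{\,2s-2}\pm r^{2s-2}\big).$$
The relevant submatrix is
$$\begin{bmatrix}r^2\cos\theta&x+rr'\sin\theta\\y-rr'\sin\theta&r'^2\cos\theta\end{bmatrix}.$$
Near the origin, the sum and difference of its singular values are
$$\sqrt{w_+^2\cos^2\theta+(x-y+2rr'\sin\theta)^2},\qquad\sqrt{w_-^2\cos^2\theta+(x+y)^2}.$$
Thus
$$\mathcal Q_{ij}=\frac{\varphi_+}2\Big(\frac{(x-y+2rr'\theta)^2}{w_+}-w_+\theta^2\Big)+\frac{\varphi_-}2\Big(\frac{(x+y)^2}{w_-}-w_-\theta^2\Big).$$

Put $\chi=w_-(\varphi_+w_-+\varphi_-w_+)>0$. The coefficient of $\theta^2$ is $-\chi/(2w_+)$. The maximizing $\theta$ is a multiple of $x-y$ whose factor depends only on the two blocks, so the maximizing $\Omega$ can be taken $O(1)$. The maximum is
$$\frac{\varphi_+(\varphi_+w_++\varphi_-w_-)}{2\chi}(x-y)^2+\frac{\varphi_-}{2w_-}(x+y)^2.$$
Its coefficient of $xy$ equals
$$-\frac{w_+(\varphi_+^2-\varphi_-^2)}{\chi}=-\frac{s^2w_+(rr')^{2s-2}}{\chi}\ne0.\tag{9}$$

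Let $c_{ab}$ be the reciprocal of (9) for $r=a$ and $r'=g+b$. The terms in $x^2$ and $y^2$ sum to a form $\kappa(P,Q)$ that is independent of $D$. The terms in $xy$ sum to $\sum_{a,b}\langle D_a^\top P_{ab}D_{g+b}^\top,Q_{ab}\rangle$. Maximizing over $D$ proves (6). ∎

## IV. Existence of Exact LMI Conditions

**Example 1.** Take $g=6$ and $\ell=5$ in (4), and let $n=m=60$, $T=120$. Starting from $x(0)=0$, record for $j=1,\dots,60$
$$u(2j-2)=x(2j-1)=R^{-1}e_j,\qquad u(2j-1)=x(2j)=0.$$
This is a trajectory of $x(t+1)=u(t)$. Take $A_{\rm m}=0$, $\Gamma^A=I$ and the energy bound $\Phi_{11}=\sigma^2R^2$, with any $\sigma>0$. By (1), the consistent systems are
$$A=\sigma R\Delta_1R,\qquad B=I+\sigma R\Delta_2R,\qquad\|[\Delta_1\ \ \Delta_2]\|\le1.$$
Applying (1) again gives
$$J_s(K)=\max_{\|\Delta\|\le1}\big\|K+\sigma R\Delta(R^2+K^\top R^2K)^{1/2}\big\|_s.\tag{10}$$
In particular, Hölder's inequality gives $J_s(0)=\sigma\|R^2\|_s$.

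**Theorem 1.** For the data of Example 1 and $1\le s\le\infty$, the set $\mathcal E_s$ is a shadow if and only if $s=\infty$. For $s<\infty$, no shadow agrees with $\mathcal E_s$ even in a neighborhood of $(0,J_s(0))$.

*Proof. (Sufficiency):* Here $N\not\le0$. Set $D^A=(\Gamma^A)^{-1}=dI$ in (3). The resulting LMI is affine in $(K,d,\alpha)$ and forces $d>0$. By Lemma 1, it describes $J_\infty(K)\le d$.

*(Necessity):* Let $s<\infty$. Suppose that $\mathcal E_s\cap\mathcal B$ is a shadow for a closed ball $\mathcal B$ centered at $(0,J_s(0))$. Fix
$$P_{ab}=e_ae_b^\top\quad(a,b\le5),\qquad P_{ab}=I_5\quad(a=6\text{ or }b=6).$$
Insert $K=\sigma\varepsilon E$, with $E=E(P,Q)$, into (10). Lemma 4 applies with $S=(R^2+\sigma^2\varepsilon^2E^\top R^2E)^{1/2}$. From $S^2-R^2=R(S-R)+(S-R)R+O(\varepsilon^4)$, we get
$$\operatorname{tr}\big(R^{2s-1}(S-R)\big)=\tfrac12\sigma^2\varepsilon^2\|RER^{s-1}\|_F^2+O(\varepsilon^4).$$
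Taking the $s$-th root of (6) now gives, uniformly for $\|Q\|_F\le1$,
$$J_s(\sigma\varepsilon E(P,Q))=J_s(0)+\lambda\varepsilon^2\big(\kappa'(P,Q)+\nu(P,Q)\big)+O(\varepsilon^3).$$
Here $\lambda>0$ is constant, and $\kappa'$ has the same form as $\kappa$.

Replace $Q$ by $\sqrt\varepsilon\,Q$. Since $\nu(P,\cdot)$ is positively homogeneous,
$$\frac{J_s(\sigma\varepsilon E(P,\sqrt\varepsilon\,Q))-J_s(\sigma\varepsilon E(P,0))}{\lambda\varepsilon^{5/2}}=\nu(P,Q)+O(\sqrt\varepsilon).\tag{11}$$
Consider the sets
$$\mathcal C_\varepsilon=\Big\{(Q,d)\ \Big|\ \big(\sigma\varepsilon E(P,\sqrt\varepsilon\,Q),\ J_s(\sigma\varepsilon E(P,0))+\lambda\varepsilon^{5/2}d\big)\in\mathcal E_s\cap\mathcal B\Big\}.$$
They are affine preimages of one shadow, so their sizes are bounded. For small $\varepsilon$ and $\|Q\|_F\le1$, the least $d$ with $(Q,d)\in\mathcal C_\varepsilon$ is the left side of (11). By Lemma 3,
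$$\mathcal K=\operatorname{conv}\{(X_a^\top P_{ab}Y_b)_{a,b}\mid X_a,Y_b\in O(5)\}$$
is a shadow.

Intersect $\mathcal K$ with the affine space on which all blocks with $a=6$ or $b=6$ equal $I$. A convex combination of orthogonal matrices, with positive weights, equals $I$ only if every term does. Hence only generators in which all $X_a,Y_b$ equal one matrix $Y$ remain. Their other blocks list all products of two entries of $Y$. Thus
$$\operatorname{conv}\{\operatorname{vec}(Y)\operatorname{vec}(Y)^\top\mid Y\in O(5)\}$$
is a shadow.

Next impose the linear condition that the image lie in $\operatorname{vec}\mathcal V$, where
$$\mathcal V=\{\operatorname{diag}(H,t)\mid H\in\mathbb S^4,\ \operatorname{tr}H=2t\}.$$
By positive semidefiniteness, exactly the generators with $Y\in\mathcal V$ remain. They have $t=\pm1$ and $H=t(I-2vv^\top)$, with $v\in\mathbb R^4$ an arbitrary unit vector. The linear map $Y\mapsto(tI-H)/2$ sends them to $tvv^\top$.

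Taking the tensor square of this map shows that $\operatorname{conv}\{v^{\otimes4}\mid|v|=1\}$ is a shadow. Its dual cone, in the space of symmetric tensors, is the cone of nonnegative quartic forms. This contradicts Lemma 2. ∎

**Remark 1.** We have $J_s(0)\le3250\sigma$. If $\sigma<1/3250$, the obstruction therefore occurs at tolerances $d<1$, where all admissible closed-loop matrices are Schur. The proof also applies to the constraint $J_s(K)^2\le d$, because $J_s^2$ has an expansion of the same form.

Theorem 1 concerns LMIs that, like (3), have the gain and the tolerance among their variables. It does not cover tests that merely decide informativity, or that use a nonlinear change of variables. The next section limits all polynomial-time tests.

## V. Approximating the Smallest Tolerance

We use a family of single-input data. Given a diagonal $S>0$, let $T=n+1$ and
$$X=[S^{-1}\ \ 0\ \ e_1],\qquad U_-=[0\ \cdots\ 0\ \ 1].\tag{12}$$
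Let $A_0$ be the lower shift matrix. Under the energy bound $\Phi_{11}=R_0^2$, the consistent systems are
$$A=S^{-1}A_0S+R_0\Delta S,\qquad B=e_1+R_0\delta,\qquad\|[\Delta\ \ \delta]\|\le1.\tag{13}$$

Two published results are needed.

**(F1)** There is $\gamma_0>0$ such that estimating the maximum cut of a $k$-vertex graph of maximum degree three within $\gamma_0k$ is NP-hard [15].

**(F2)** The group $SL_3(\mathbb Z)$ has Kazhdan's property (T) [16]. In particular, there is a constant $c$ such that, in every orthogonal representation $\pi$, the distance of any vector $\xi$ from the invariant vectors is at most $c\max_{i\ne j}|\pi(I+e_ie_j^\top)\xi-\xi|$.

Using property (T) to control almost commuting matrices is a known idea [17]. Here it lets us keep $g$ fixed, which is what makes the hardness factor constant.

**Theorem 2.** For every fixed $1\le s<\infty$ there is $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm computes from rational data a number $d$ with
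$$J_s^*\le d\le(1+\gamma)J_s^*.$$
This holds even for data (12) with $\Gamma^A=I$, with $S$ and $R_0$ diagonal of condition number 18, and with a consistent system that matches the reference model exactly.

*Proof.* Take a graph as in (F1), with adjacency matrix $\mathcal A$, $e$ edges and maximum cut $\mathrm{mc}$.

*(Forcing a diagonal matrix):* Choose a prime field whose projective plane has $\omega\ge\max(k,\omega_0)$ points, with $\omega$ polynomial in $k$. The constant $\omega_0$ is fixed below. Put $\ell=k\omega$.

The six matrices $I+e_ie_j^\top$ permute these points. Let $U_1,\dots,U_6$ be the Kronecker products of $I_k$ with the corresponding permutation matrices. Let $U_7=\operatorname{diag}(C,C^2,\dots,C^k)$, where $C$ is the cyclic shift on $\mathbb R^\omega$.

We claim that if $Y\in O(\ell)$ and $\max_j\|U_jY-YU_j\|_F\le\eta$, then
$$\|Y-\operatorname{diag}(z)\otimes I\|_F=O(\eta+\sqrt k)\quad\text{for some }z\in[-1,1]^k.\tag{14}$$
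Let $\bar Y$ be the average of the conjugates of $Y$ under the finite group generated by $U_1,\dots,U_6$. By (F2), $\|Y-\bar Y\|_F=O(\eta)$. The action on the plane is doubly transitive, so
$$\bar Y=Y'\otimes(I-\Pi)+Y''\otimes\Pi,$$
where $\Pi$ projects onto the constant vectors and $\|Y'\|,\|Y''\|\le1$. Since $\Pi$ has rank one, $\|Y-Y'\otimes I\|_F=O(\eta+\sqrt k)$.

The commutator of $Y'\otimes I$ with $U_7$ then obeys a bound of the same order. Its squared Frobenius norm is $2\omega\sum_{i\ne j}(Y'_{ij})^2$. Taking $z_i=Y'_{ii}$ proves (14).

*(Encoding the cut):* Let $g=9$, $H=\mathcal A\otimes I_\omega$, and let $\mu$ be a large integer. Define
$$(P_{ab},Q_{ab})=\begin{cases}(I,\mu I)&a=9\text{ or }b=9,\\(U_a,\mu U_a)&a=b\le7,\\(H,-H)&a=b=8,\\(0,0)&\text{otherwise.}\end{cases}$$
The norms of $P$ and $Q$ are $O(\mu)$. Let $\zeta^2$ be the sum of $\|P_{ab}Y_b-X_aP_{ab}\|_F^2$ over the 24 pairs in the first two cases. The objective in (5) equals
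$$24\mu\ell-\tfrac12\mu\zeta^2-\langle HY_8,X_8H\rangle.$$

In Frobenius norm, all $X_a,Y_b$ are within $2\zeta$ of $X_9$, which commutes with each $U_j$ up to $4\zeta$. By (14), $X_8$ and $Y_8$ are within $O(\zeta+\sqrt k)$ of a common matrix $\operatorname{diag}(z)\otimes I$. Since $\|H\|\le3$,
$$-\langle HY_8,X_8H\rangle\le-2\omega\sum_{\{i,j\}\text{ edge}}z_iz_j+O\big(\sqrt\ell(\zeta+\sqrt k)\big).$$
By multilinearity, the first term on the right is at most $\omega(4\,\mathrm{mc}-2e)$. An optimal sign vector $z$ attains this value, with all $X_a=Y_b=\operatorname{diag}(z)\otimes I$ and $\zeta=0$. Maximizing the error terms over $\zeta$ gives, with absolute constants,
$$\nu(P,Q)=24\mu\ell+\omega(4\,\mathrm{mc}-2e)+O\big(\ell/\mu+\ell/\sqrt\omega\big).\tag{15}$$

*(Constructing the data):* Let $n=18\ell$ and $\sigma=1/(19n)$. Fix a small rational $\varepsilon>0$. Rounding the constants $c_{ab}$ gives a rational $E'$ with $\|E'-E(P,Q)\|\le\varepsilon^2$ and $\|\varepsilon E'\|\le1$. Use (12) with
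$$S=R,\qquad R_0=\sigma R,\qquad A_{\rm m}=R^{-1}A_0R-\sigma\varepsilon E',\qquad B_{\rm m}=e_1.$$
The resolvent of $R^{-1}A_0R$ has norm at most $18n$ on and outside the unit circle, so $A_{\rm m}$ is Schur. By (13), the system $(A_{\rm m},B_{\rm m})$ is itself consistent with the data.

The matching errors are
$$\sigma(\varepsilon E'+R\Delta R)+(e_1+\sigma R\delta)K.$$
Let $\rho=\max_{\|\Delta\|\le1}\|\varepsilon E'+R\Delta R\|_s^s$, so that $J_s(0)^s=\sigma^s\rho$. For arbitrary $K$, take $\delta=0$ and delete the first row. Interlacing of singular values gives $J_s(K)^s\ge\sigma^s(\rho-325^s)$.

Replacing $E'$ by $E(P,Q)$ changes $\rho$ by $O(\varepsilon^3\ell)$. Lemma 4 therefore yields
$$(J_s^*/\sigma)^s=\operatorname{tr}R^{2s}+\varepsilon^2\big(\kappa(P,Q)+\nu(P,Q)\big)+O_{s,\mu}(\varepsilon^3\ell+1).\tag{16}$$

The left side is $O_s(\ell)$. The terms $\operatorname{tr}R^{2s}$ and $\kappa$ can be computed within $\varepsilon^3\ell$ from fixed rational approximations of finitely many constants. Hence, by (15) and (16), a $(1+\gamma)$-approximation of $J_s^*$ determines $\mathrm{mc}/k$ within
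$$O\big(\mu^{-1}+\omega^{-1/2}\big)+O_{s,\mu}\big(\varepsilon+\varepsilon^{-2}(\gamma+\ell^{-1})\big).$$
Choose first $\mu$, then $\varepsilon$, and finally $\gamma$ and $\omega_0$, so that this is below $\gamma_0$. The construction takes polynomial time, so (F1) completes the proof. ∎

For the Frobenius norm, a small constant factor can be achieved for all data and all noise models of Section II. Put
$$F_K=\begin{bmatrix}I\\K\end{bmatrix}(\Gamma^A)^{1/2},\qquad E_K=\Theta F_K-A_{\rm m}(\Gamma^A)^{1/2},\qquad V_K=(G^{1/2})^\dagger F_K.$$
If $GG^\dagger F_K\ne F_K$, then $J_2(K)=\infty$, because the rows of $[A\ \ B]$ are unrestricted along $\ker G$. Otherwise, by (1), the weighted matching errors are exactly $E_K+R_0\Delta V_K$ with $\|\Delta\|\le1$.

We attach multipliers to both $\Delta\Delta^\top\le I$ and $\Delta^\top\Delta\le I$, following [18], [19]. Relaxations of this type for general quadratic costs are analyzed in [19], [20]. The structure of the matching error gives the factor $3/2$.

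**Theorem 3.** Consider the constraints $GG^\dagger F_K=F_K$, $\Lambda_1\ge0$, $\Lambda_2\ge0$ and
$$\begin{bmatrix}d-\operatorname{tr}\Lambda_1-\operatorname{tr}\Lambda_2&0&\operatorname{vec}(E_K)^\top\\0&I\otimes\Lambda_1+\Lambda_2\otimes I&V_K\otimes R_0\\\operatorname{vec}(E_K)&V_K^\top\otimes R_0&I\end{bmatrix}\ge0,\tag{17}$$
which are affine in $K$, $d$, $\Lambda_1\in\mathbb S^n$ and $\Lambda_2\in\mathbb S^{n+m}$. Every solution satisfies $J_2(K)^2\le d$. Conversely, suitable $\Lambda_1,\Lambda_2$ exist whenever $d\ge\frac32J_2(K)^2$.

*Proof.* Drop the subscript $K$. By a Schur complement, (17) says that for all $t\in\mathbb R$ and all $\Delta$,
$$\|tE+R_0\Delta V\|_F^2\le t^2(d-\operatorname{tr}\Lambda_1-\operatorname{tr}\Lambda_2)+\langle\Lambda_1,\Delta\Delta^\top\rangle+\langle\Lambda_2,\Delta^\top\Delta\rangle.\tag{18}$$
Taking $t=1$ and $\|\Delta\|\le1$ proves the first claim.

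For the converse, work in eigenbases of $R_0^2$ and $VV^\top$. Let $a_i$ and $b_j$ be their eigenvalues in decreasing order, padded with zeros. Then $\|R_0\Delta V\|_F^2=\sum_{i,j}a_ib_j\Delta_{ij}^2$. Set
$$q=\sum_ia_ib_i,\qquad\lambda_i=\sum_{k\ge i}(a_k-a_{k+1})b_k,\qquad\mu_j=a_jb_j-\lambda_j.$$
The numbers $\lambda_i,\mu_j$ are nonnegative and have total sum $q$. Monotonicity gives $\lambda_i-\lambda_j\ge(a_i-a_j)b_j$, that is, $\lambda_i+\mu_j\ge a_ib_j$.

Let $C=R_0EV^\top$. Its singular value decomposition gives
$$2t\langle C,\Delta\rangle\le t^2\|C\|_1+\langle(CC^\top)^{1/2},\Delta\Delta^\top\rangle.$$
Thus (18) holds with $\Lambda_1=\operatorname{diag}(\lambda)+(CC^\top)^{1/2}$, $\Lambda_2=\operatorname{diag}(\mu)$ and any
$$d\ge\|E\|_F^2+q+2\|C\|_1.$$

One of the choices $\Delta=\pm[I\ \ 0]$ shows that $J_2(K)^2\ge\|E\|_F^2+q$. Maximizing $\|E+R_0\Delta V\|_F^2\ge4\langle C,\Delta\rangle$ over $\|\Delta\|\le1$ shows that $J_2(K)^2\ge4\|C\|_1$. Adding half of the second bound to the first proves the claim. ∎

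**Remark 2.** Every solution of (3) gives a solution of (17) with $d=\operatorname{tr}D^A$, $\Lambda_1=\alpha R_0^2$ and $\Lambda_2=0$. Indeed, (3) implies, for all $\Delta$,
$$(E+R_0\Delta V)(E+R_0\Delta V)^\top\le D^A-\alpha R_0(I-\Delta\Delta^\top)R_0,$$
and taking traces and homogenizing gives (18). So the new bound is never worse than the trace bound.

## VI. Example: The Loss of Trace Minimization

The design in [1, Remark 1] selects $K$ by minimizing $\operatorname{tr}D^A$ subject to (2). Let $K_{\rm tr}$ denote any minimizer.

**Theorem 4.** We always have $J_2(K_{\rm tr})^2\le n(J_2^*)^2$. For every $n\ge2$ and $c<n$, there are single-input data and a reference model for which every minimizer satisfies $J_2(K_{\rm tr})^2>c(J_2^*)^2$.

*Proof.* Any $K$ with finite $J_2(K)$ satisfies (2) with $D^A=J_2(K)^2I$. Conversely, (2) implies $J_2(K)^2\le\operatorname{tr}D^A$. This proves the upper bound.

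For the lower bound, use (12) with $S=\tau I$, $R_0=\eta I$, $\Gamma^A=I$ and $A_{\rm m}=A_0+ae_1e_1^\top$. Here $\tau>0$, $0<a<1$ and $n^{-1/2}<\eta<1$. The matching errors are
$$e_1(K-ae_1^\top)+\eta(\tau\Delta+\delta K).$$
The gain $K=0$ is feasible with $D^A=(1+\tau)(a^2e_1e_1^\top+\tau\eta^2I)$. So the optimal trace is at most $a^2+O(\tau)$.

For any feasible $(K,D^A)$, take $\Delta=0$ and consider the first column of the error. With $K_1$ the first entry of $K$, every $z\in\{\pm1\}^n$ satisfies
$$z^\top D^Az\ge\big(|K_1-a|+\eta\sqrt n\,|K_1|\big)^2.$$
Averaging over $z$ gives $\operatorname{tr}D^A\ge(a+(\eta\sqrt n-1)|K_1|)^2$. Hence every minimizer has $K_1=O(\tau)$, and $J_2(K_{\rm tr})\ge a-O(\tau)$.

In contrast, $J_2(ae_1^\top)\le\eta(a+\tau\sqrt n)$. The squared ratio is therefore at least $\eta^{-2}-O(\tau)$. Choose $\eta$ close to $n^{-1/2}$, and then $\tau$ small. ∎

For instance, take $n=100$, $\eta=0.11$ and small $\tau$. Trace minimization leaves the mismatch almost uncorrected, and its squared error exceeds 82 times the optimum. By Theorem 3, minimizing $d$ in (17) reduces that error by a factor above 50. The stability constraint of [1], which here reads $D^A<(A_{\rm m}-I)(A_{\rm m}-I)^\top$, is inactive for small $a$ and $\tau$.

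## VII. Conclusions

Among Schatten norms, only the spectral norm admits, for general noisy data, an exact LMI description of the gains and tolerances of approximate MRC. For every other Schatten norm, a constant loss is unavoidable in polynomial time unless P = NP. In the squared Frobenius norm, the loss of the trace design can nevertheless be reduced from $n$ to $3/2$.

The hardness factor obtained here is very close to one, and the best achievable factor remains open. So do the smallest dimension in Theorem 1 and the case of other unitarily invariant norms, such as the intermediate Ky Fan norms.
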